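# Distributed least squares with scalar states under arbitrary link switching

Claude

*Autonomous unpublished manuscript*

**Abstract**—Huang and Meng solve a least squares problem on a grid of agents, each holding one matrix entry and three scalar states, with no gain to tune. This paper asks whether such a linear algorithm can converge under every pattern of link outages and recoveries. The answer depends on whether the agents know the size of the grid. Firstly, if they do, four states suffice, and two suffice when a bound on the entries is also known. One agent per column carries a negative weight, which makes every exchange dissipate a common energy. The error contracts by a fixed factor each time the links have jointly connected every row and column, however long this takes. Secondly, a linear protocol that uses the same equations on the $n\times n$ and $(n+1)\times n$ grids needs at least $(n-3)/2$ states per agent. Thirdly, letting the weights travel with the messages gives a nonlinear four-state algorithm that needs neither the size nor a bound. It converges exponentially on time-varying directed graphs with bounded delays. The linear algorithm also extends to heterogeneous partitions.

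**Index Terms**—Distributed algorithms, least squares, switching networks, scalar states, impossibility results.

## I. Introduction

Most distributed solvers for $Ax=b$ give each agent complete rows of $A$. When an exact solution exists, consensus and projection converge on time-varying graphs without tuning [2]. Least squares is harder in this setting, as noted in [3]. Known methods use diminishing steps [4], use constant steps restricted by the connectivity window and the delays [5], [6], or average the whole normal equations with order $n^2$ states per agent [7]. A recent account of continuous-time solvers is [8].

Wang, Mou and Anderson [9], [10] showed that, for solvable equations, an agent need only hold one entry of $A$. Huang and Meng [1] extended this to least squares with three scalar states per agent. Later work gave primal–dual, ADMM and scheduled variants [11]–[13]. All of these assume fixed graphs, and [1] lists time-varying and directed graphs as future work.

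Lemma 2 of [1] proves more than correctness. On any fixed graphs, connected or not, the state converges from every initial value, whatever the size of the grid or of the data. We ask whether a linear algorithm with a bounded number of states can retain this property when links switch arbitrarily. The algorithm of [1] does not (Proposition 1). Our contributions are the following.

(1) We construct linear algorithms that do retain it for matrices of full column rank (Theorem 1 and Corollary 1). They need no dwell time, connectivity window or step size, and they compute a least squares solution for matrices of any rank. To our knowledge, they are the first least squares algorithms for the entrywise partition on switching graphs.

(2) These algorithms use the exact number of rows, and we prove that no linear protocol with a bounded number of states can avoid this. The rank condition in (1) cannot be removed either (Theorem 2).

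(3) We give a nonlinear four-state algorithm for directed, switching and delayed communication. Its only side information is one marked agent per column (Theorem 3).

Several ingredients come from earlier work. Equalizing estimates while conserving their weighted sum is the method of Lu and Tang [14], [15], who need positive definite local matrices. Moving weights together with values is push-sum [16]. Pang [17] interpreted push-sum as dual ascent for problems with a strongly convex term at every node. Our negative weight is related to the envelope used to analyze incremental methods with a central aggregator [18]. The new step is to handle the indefinite optimality system of least squares with one negative weight per column, without an aggregator.

Section II states the problem. Sections III and IV treat homogeneous and heterogeneous partitions, and Section V concludes. The proofs are in the appendices.

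## II. Preliminaries and problem formulation

We write $\|\cdot\|$ for the Euclidean norm, $Q^+$ for the pseudoinverse, and $\mathrm{col}$ for stacking. Consider
$$Ax=b,\qquad A\in\mathbb R^{m\times n},\quad m\ge 2. \tag{1}$$
A vector $x^*$ is a least squares solution if and only if $A^T(Ax^*-b)=0$.

As in [1], agent $v=ij$ holds the scalars $A_v=A_{ij}$ and $b_v=b_{ij}$, where $\sum_j b_{ij}=b_i$. A link joins two agents in the same row or the same column. A *schedule* assigns each link a locally integrable weight $a_{uv}(t)=a_{vu}(t)\ge0$. The resulting row and column Laplacians are $L_R(t)$ and $L_c(t)$.

A schedule is *persistently connected* if the links with $\int_0^\infty a_{uv}=\infty$ connect every row and every column. An *epoch* is a time interval in which the links with $\int a_{uv}\ge1$ do so.

The algorithm of [1] is
$$
\begin{aligned}
\dot x_v&=-A_vy_v+(L_cz)_v-(L_cx)_v, &\dot z_v&=A_vy_v-(L_cz)_v,\\
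\dot\xi_v&=-(L_Ry)_v, & y_v&=\xi_v+A_vx_v-b_v,
\end{aligned}\tag{2}
$$
with $\xi_v(0)=0$. The following result is proved in Appendix A.

**Proposition 1.** *On the $2\times2$ grid, keep the column links up and switch the row links on and off periodically. There are a switching period, an invertible $A$, values $b_v$, and initial values with $\xi(0)=0$ for which the state of (2) grows exponentially.*

**Definition 1.** In a *linear protocol with $d$ states*, agent $v$ has a state $w_v\in\mathbb R^d$, and $\dot w_v$ is linear in the states and $b$-values of $v$ and its current neighbors. The coefficients may depend arbitrarily on the identities of these agents and the weights of the links at $v$, and real-analytically on these agents' entries of $A$. The entries range over a given open interval containing $0$, possibly $\mathbb R$. The prescribed initial state is linear in the $b_v$, and the estimates of $x$ are linear in the $w_v$ and $b_v$. Both depend continuously on $A$.

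**Definition 2.** A protocol is *switching-proof* on the $m\times n$ grid if the following hold for all $b_v$ and every $A$ of full column rank.

(S) Under every schedule, its state converges from every initial value.

(C) Under every persistently connected schedule, from the prescribed initial state, its estimates converge to the least squares solution.

Property (S) is the switching counterpart of Lemma 2 of [1]. Our objective is to decide when switching-proof linear protocols exist with $d$ independent of $m$ and $n$.

## III. Distributed algorithms under the homogeneous partition

### A. A linear algorithm with two states

Call agent $1j$ the *leader* of column $j$. Choose weights satisfying
$$\kappa_{ij}>A_{ij}^2\quad(i\ge2),\qquad \kappa_{1j}=-\sum_{i\ge2}\kappa_{ij}. \tag{3}$$
For instance, if $|A_{ij}|<\alpha$, take $\kappa_{ij}=\alpha^2$ for $i\ge2$ and $\kappa_{1j}=-(m-1)\alpha^2$. Agent $v$ has two states $p_v,q_v$ and runs
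$$
\begin{aligned}
\dot p_v&=-(L_cx)_v, & x_v&=\frac{p_v+A_vq_v}{\kappa_v-A_v^2}, & p_v(0)&=0,\\
\dot q_v&=-(L_Ry)_v, & y_v&=q_v+A_vx_v, & q_v(0)&=-b_v .
\end{aligned}\tag{4}
$$
The second line is the row dynamics of (2), with $q_v=\xi_v-b_v$.

Define $\omega=\mathrm{col}(p_v,q_v)$, $\zeta=\mathrm{col}(x_v,y_v)$ and $K=\mathrm{diag}(K_v)$, where
$$K_v=\begin{bmatrix}\kappa_v&-A_v\\-A_v&\mu_v\end{bmatrix},\qquad \mu_v=1. \tag{5}$$
Each entry of $\zeta$ is a *copy* of one coordinate of a vector $(x,y)\in\mathbb R^{n+m}$. Let $S$ be the $0$–$1$ matrix that gives every copy the value of its coordinate. For a link $\ell$, let $d_\ell$ be the difference of the unit vectors of the two copies it compares. Then (4) reads
$$\omega=K\zeta,\qquad \dot\omega=-\sum_\ell a_\ell(t)\,d_\ell d_\ell^T\zeta . \tag{6}$$
Since $S^Td_\ell=0$, the vector $S^T\omega$ is conserved. Its prescribed value is $\mathrm{col}(0,-b)$.

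We call a symmetric matrix $K$ *$\eta$-admissible*, with $\eta>0$, if two conditions hold. First,
$$Q:=S^TKS=\begin{bmatrix}0&-A^T\\-A&W\end{bmatrix} \tag{7}$$
with $W$ diagonal and positive definite. Second, one copy of each $x_j$ is designated as *leading*, and the principal submatrix of $K$ is $\preceq-\eta I$ on the leading copies and $\succeq\eta I$ on the other copies. Such a $K$ is quasi-definite in the sense of [19].

By (3), the matrix $K$ of (6) is admissible with $W=nI$. It is indefinite, but the next lemma shows that it defines a nonnegative energy on the subspace where the errors evolve.

**Lemma 1.** *Let $K$ be $\eta$-admissible. Then $\|K^{-1}\|\le1/\eta$, and the diagonal entries of $K^{-1}$ are negative on the leading copies and positive on the others. Suppose $S^TKe=0$. Let $\bar x$ be the vector of leading entries of $e$, and put $c=\mathrm{col}(\bar x,W^{-1}A\bar x)$. Then*
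$$\eta\|e-Sc\|^2+\bar x^TA^TW^{-1}A\bar x\ \le\ e^TKe\ \le\ \Lambda\,\mathrm{dist}(e,\mathrm{Image}\,S)^2, \tag{8}$$
*where $\Lambda=\|K\|+\|K\|^2\|S\|^2\|Q^+\|$.*

The second lemma is a continuous-time version of known results on unrestricted products of projections, for which see [20].

**Lemma 2.** *Let finitely many vectors $u_\ell$ span a space $U$. There are $C$ and $\rho<1$, depending only on these vectors, such that for all locally integrable $a_\ell\ge0$ the solutions of*
$$\dot\theta=-\sum_\ell a_\ell(t)\,u_\ell u_\ell^T\theta \tag{9}$$
*have the following properties.*

*(i) $\int_0^\infty\sum_\ell a_\ell|u_\ell^T\theta|\,dt\le C\|\theta(0)\|$.*

*(ii) If $\theta(0)\in U$ and the $u_\ell$ with $\int_0^ta_\ell\ge1$ span $U$, then $\|\theta(t)\|\le\rho\|\theta(0)\|$.*

The lemmas are proved in Appendices B and C. They yield the following theorem, proved in Appendix D.

**Theorem 1.** *Suppose that (3) holds.*

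*(i) The state of (4) converges under every schedule. This holds from the prescribed initial state for every $A$, and from every initial state if $A$ has full column rank.*

*Now start from the prescribed state, with $A$ of any rank and a persistently connected schedule.*

*(ii) There is a least squares solution $x^*$ such that $x_{ij}\to x_j^*$ and $y_{ij}\to(Ax^*-b)_i/n$. In particular, (1) is solvable if and only if all $y_{ij}\to0$.*

*(iii) There are $C$ and $\rho<1$, depending only on $A$ and the weights $\kappa_v$, such that*
$$\|\zeta(t)-\zeta(\infty)\|\le C\rho^k\|\zeta(0)\|$$
*whenever $[0,t]$ contains $k$ disjoint epochs.*

*(iv) The energy $E=\sum_v(p_vx_v+q_vy_v)$ is nonincreasing and tends to $\|Ax^*-b\|^2/n$. At all times $E\ge\|Ax^L-b\|^2/n$, where $x^L$ collects the leaders' estimates.*

**Remark 1.** If every interval of some fixed length is an epoch, then (iii) gives exponential convergence. The constant $\rho$ comes from a compactness argument and is not explicit. If all row and column graphs have algebraic connectivity at least $\lambda$ at all times, then (8) shows that $E-E(\infty)$ decays at least as fast as $e^{-2\lambda t/\Lambda}$.

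**Remark 2.** The constants in Lemma 2 do not depend on the magnitude of the $a_\ell$. They therefore also apply in the limit where one link at a time acts until its two copies agree. This gives a pairwise gossip algorithm with no step size that may be run in any order.

### B. The size of the grid must be known

With the uniform choice of weights in (3), the leaders must know $m$ exactly. Algorithm (2) uses no such information. The next theorem, proved in Appendix E, shows that it is needed.

**Theorem 2.** *Let $n\ge2d+4$, and let a linear protocol with $d$ states satisfy (C) on the $n\times n$ grid.*

*(i) There are a matrix of rank $n-1$, values $b_v$, a periodic persistently connected schedule and an initial state for which its state does not converge.*

*(ii) If the agents of the first $n$ rows use the same differential equations on the $(n+1)\times n$ grid, then the protocol violates (S) on that grid.*

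**Remark 3.** The protocol may use agent identities, leaders, a bound on the entries and an upper bound on $m$. By (ii), none of these replaces the exact value of $m$ unless $d\ge(n-3)/2$. By (i), the rank condition in Theorem 1(i) is unavoidable for bounded $d$, although (2) needs no such condition on fixed graphs. The theorem concerns the full requirement (S). It does not exclude small-gain designs for a known connectivity window.

### C. Directed links, delays and unknown size

Theorem 2 no longer applies if the weights are themselves states. Let agent $v$ store four scalars, initialized as
$$(p_v,q_v,\kappa_v,\mu_v)=(0,-b_v,0,2).$$
It computes $\mathrm{col}(x_v,y_v)=K_v^{-1}\mathrm{col}(p_v,q_v)$, with $K_v$ the matrix in (5) at the current values of $\kappa_v,\mu_v$. It uses zero if $K_v$ is singular. Leaders are always *ready*, and any other agent is ready when $\kappa_v>A_v^2$.

Time is now a sequence of events. An event either offers an agent one outgoing link or delivers one packet. An agent that is not ready ignores offers. The rules are as follows.

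- **Column send.** Take $w=1$ at a leader and $w=(\kappa_v-A_v^2)/2$ at any other agent. Send $(w,wx_v)$ and subtract it from $(\kappa_v,p_v)$.
- **Row send.** Take $w=(\mu_v-1)/2$. Send $(w,wy_v)$ and subtract it from $(\mu_v,q_v)$.
- **Delivery.** Add a column packet to $(\kappa_v,p_v)$, and a row packet to $(\mu_v,q_v)$.

**Assumption 1.** There is an integer $B$, unknown to the agents, such that every packet is delivered within $B$ events, and the links offered in any $B$ consecutive events make every row and column strongly connected.

**Theorem 3.** *Under Assumption 1, for every $A$ and $b$ there is a least squares solution $x^*$ such that $x_{ij}\to x_j^*$ and $y_{ij}\to(Ax^*-b)_i/(2n)$ exponentially.*

The proof is in Appendix F. The idea is that each leader hands out weight until the rest of its column is ready, and thereby acquires exactly the negative weight required in (3).

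### D. Example

The role of the sign can be seen with $m=2$, $n=1$ and weights $-\kappa,\kappa$. Here $q_v=-b_v$ is constant, and (4) gives
$$\frac{d}{dt}(x_2-x_1)=-a(t)\,\frac{A_1^2+A_2^2}{(\kappa-A_2^2)(\kappa+A_1^2)}\,(x_2-x_1).$$
If $A\ne0$, the disagreement thus vanishes whenever $\int a=\infty$. At agreement the two weights cancel in $p_1+p_2=0$, which leaves the normal equation $(A_1^2+A_2^2)x=A_1b_1+A_2b_2$.

## IV. Distributed algorithms under heterogeneous partitions

Let agent $v$ hold a block $A_v$ on rows $I_v$ and columns $J_v$, and a vector $b_v$ on $I_v$. We require only that, padded with zeros, the blocks add up to $A$ and the vectors to $b$. Every row must have a holder, and every column at least two. This covers Cases 1 and 2 of [1] when each column is shared.

Choose one leading holder for each column, and define
$$K_v=\begin{bmatrix}\mathrm{diag}(\kappa_{vj})&-A_v^T\\-A_v&\mu_vI\end{bmatrix}.$$
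The weights must satisfy
$$\mu_v>0,\qquad \kappa_{vj}>\|A_v\|^2/\mu_v\ \text{ for nonleading copies},\qquad \sum_{v:\,j\in J_v}\kappa_{vj}=0. \tag{10}$$
A Schur complement shows that $K=\mathrm{diag}(K_v)$ is admissible, with $W_{ii}=\sum_{v:\,i\in I_v}\mu_v$.

The agents run (6) from $p_v(0)=0$ and $q_v(0)=-b_v$. A link now joins two holders of the same row or column, and connectivity refers to the holders of each row and each column.

**Theorem 4.** *Under (10), Theorem 1 holds with the objective $\|Ax-b\|^2/n$ replaced by $(Ax-b)^TW^{-1}(Ax-b)$, and with $y\to W^{-1}(Ax^*-b)$. If the blocks tile $A$, the choice $\mu_v=|J_v|$ gives $W=nI$, and hence an ordinary least squares solution.*

The proof is in Appendix D. Agent $v$ uses $|I_v|+|J_v|$ states, compared with $|I_v|+2|J_v|$ in [1]. If agents hold complete rows, then $q_v$ is constant and $n$ states suffice.

Theorem 4 also removes the bound on the entries from the scalar case.

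**Corollary 1.** *For $m,n\ge2$, there is a switching-proof linear protocol with four states on the $m\times n$ grid that uses $m$ and $n$ but no bound on $A$. It finds a least squares solution for $A$ of any rank, with a fixed contraction per epoch.*

*Proof.* The system $A^Tr=0$, $Ax-r=b$ is always solvable, and its solutions are the least squares solutions paired with their residual. Its matrix is invertible when $A$ has full column rank. This matrix is the sum of the blocks
$$M_{ij}=\begin{bmatrix}0&A_{ij}\\A_{ij}&-1/n\end{bmatrix},$$
which act on $(x_j,r_i)$ and contribute to the equations indexed by $j$ and $i$. The local right-hand sides are $\mathrm{col}(0,b_{ij})$.

Let agent $1j$ lead $x_j$ with weight $1-m$, and let agent $i1$ lead $r_i$ with weight $1-n$. Give all other copies of these unknowns weight $1$, and take $\mu_{ij}=3+2A_{ij}^2>\|M_{ij}\|^2$. Then (10) holds, and every coordinate is shared along one row or one column of the grid. The entries of $K_v^{-1}$ are rational in $A_v$ without real poles. A weighted least squares solution of a solvable system is an exact solution, so Theorem 4 gives the claim. ∎

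## V. Conclusion

Switching-proof linear protocols with a bounded number of states exist for entrywise least squares when their equations may depend on the size of the grid, and they do not exist otherwise. Mobile weights remove the need for the size and also handle directed links and bounded delays.

The results concern convergence and memory. We report no simulations and do not claim greater speed than (2) on fixed graphs. It remains open whether $\rho$ admits a polynomial estimate, and whether fewer than four states suffice in Corollary 1.

## Appendix A. Proof of Proposition 1

First take all $A_v=\gamma$. Let $b_v,x_v,\xi_v,z_v$ equal $(-1)^{i+j}$ times scalars $\beta,x,\xi,z$. On this pattern $L_c=2$ and $L_R=2a(t)$, where $a\in\{0,1\}$. Put $w=x+z$, $s=\xi-\beta$, $Y=\gamma(s+\gamma x)$ and $\tau=t/\gamma$. With primes denoting $d/d\tau$, (2) becomes
$$w'=2s-\frac{2Y}{\gamma},\qquad s'=-2aY,\qquad \gamma^{-3}Y'=-\Big(1+\frac{2a+4}{\gamma^2}\Big)Y+2w+\frac{4s}{\gamma}.$$
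Hence $N=Y-2w$ satisfies $\gamma^{-3}N'=-N+O(\gamma^{-1})\|(w,s,N)\|$. By Gronwall's inequality, on bounded intervals $N(\tau)=e^{-\gamma^3\tau}N(0)+O(\gamma^{-1})$. As $\gamma\to\infty$, the pair $(w,s)$ therefore tends to a solution of $w'=2s$, $s'=-4aw$.

Set $a=1$ for $\tau$-time $\pi/(2\sqrt8)$ and then $a=0$ for $\tau$-time $1$, periodically. The period map of the limiting system is
$$\begin{bmatrix}1&2\\0&1\end{bmatrix}\begin{bmatrix}0&1/\sqrt2\\-\sqrt2&0\end{bmatrix},$$
which has the eigenvalue $-1-\sqrt2$. So, for some large $\gamma$, the period map of (2) in the variables $(x_v,\xi_v-b_v,z_v)$ has spectral radius above $1$. By continuity this remains true for a nearby invertible $A$. Every initial value of these variables is obtained with $\xi(0)=0$ by choosing the $b_v$. ∎

## Appendix B. Proof of Lemma 1

Let $\Sigma$ be diagonal, with $-1$ on the leading copies and $1$ elsewhere. The cross terms cancel in $f^T\Sigma Kf$, so $f^T\Sigma Kf\ge\eta\|f\|^2$ for all $f$. This gives the bound on $K^{-1}$. Taking $f$ to be a column of $K^{-1}$ gives the signs of its diagonal entries.

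Since $S^TKe=0$,
$$(e-Sc)^TK(e-Sc)=e^TKe+c^TQc=e^TKe-\bar x^TA^TW^{-1}A\bar x .$$
The vector $e-Sc$ vanishes on the leading copies, so the left side is at least $\eta\|e-Sc\|^2$. This proves the lower bound in (8).

For the upper bound, write $e=Sc'+f$ with $f\perp\mathrm{Image}\,S$, and put $g=S^TKf$. Then $g=-Qc'$, and
$$e^TKe=f^TKe=f^TKf+g^Tc'=f^TKf-g^TQ^+g\le\Lambda\|f\|^2 .\qquad ∎$$

## Appendix C. Proof of Lemma 2

The component of $\theta$ orthogonal to $U$ is constant and plays no role. We may thus assume that $\theta(0)\in U$ and $\|\theta(0)\|=1$. Define the dissipation
$$D(t)=1-\|\theta(t)\|^2=2\int_0^t\sum_\ell a_\ell(u_\ell^T\theta)^2 .$$

Firstly, we show that for each $\varepsilon>0$ there is $\delta\in(0,1)$, independent of the $a_\ell$, such that
$$D(t)\le\delta\quad\Longrightarrow\quad\|\theta(s)-\theta(0)\|\le\varepsilon\ \text{ for all } s\le t. \tag{11}$$
For a unit vector $\theta^\circ$, choose $0<r\le\min(1,\varepsilon/2)$ such that $|u_\ell^T\theta^\circ|\le2|u_\ell^T\theta|$ for all $\ell$ whenever $\|\theta-\theta^\circ\|\le r$. In this ball,
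$$\frac{d}{dt}\|\theta-\theta^\circ\|^2=2\sum_\ell a_\ell\big[(u_\ell^T\theta)(u_\ell^T\theta^\circ)-(u_\ell^T\theta)^2\big]\le\dot D .$$
A solution starting within $r/2$ of $\theta^\circ$ therefore stays in the ball while $D\le r^2/2$. Covering the unit sphere by finitely many of the balls of radius $r/2$ proves (11).

Secondly, by compactness there is $\gamma>0$ such that, for every unit $\theta(0)\in U$, every spanning subfamily has a member with $|u_\ell^T\theta(0)|\ge2\gamma$. Apply (11) with $\varepsilon=\gamma/\max_\ell\|u_\ell\|$. This member satisfies $|u_\ell^T\theta|\ge\gamma$ as long as $D\le\delta$. Under the hypothesis of (ii) we obtain $D(t)\ge\min(\delta,2\gamma^2)$, which proves (ii).

Finally, we prove (i) by induction on the number of vectors, the empty family being trivial. Let $t_1\le\infty$ be the first time at which $D=\delta$. The member $\ell$ just selected satisfies
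$$\int_0^{t_1}a_\ell|u_\ell^T\theta|\le\delta/(2\gamma).$$
Regard its term in (9) as an input $f$ to the system formed by the other vectors. Variation of constants and the induction hypothesis bound their contribution on $[0,t_1)$ by $C'(1+\int_0^{t_1}\|f\|)$.

Thus the integral in (i) over $[0,t_1)$ is bounded by a constant. If $t_1<\infty$, restart there with norm $\sqrt{1-\delta}$. The restart times cannot accumulate, because a nonzero solution does not vanish in finite time. Summing a geometric series proves (i). ∎

## Appendix D. Proof of Theorems 1 and 4

We use only (6) and the admissibility of $K$. By (7), the equation $Qc=\mathrm{col}(0,-b)$ for $c=\mathrm{col}(x,y)$ says that
$$A^Ty=0,\qquad Wy=Ax-b. \tag{12}$$
Its solutions are given by the minimizers of $(Ax-b)^TW^{-1}(Ax-b)$, so it is solvable. If $A$ has full column rank, then $Q$ is invertible. In both cases of (i) we can therefore fix $c^\circ$ with $Qc^\circ=S^T\omega(0)$.

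Put $e=\zeta-Sc^\circ$. By conservation, $Ke\in\ker S^T$ at all times. Let $\Pi$ be the orthogonal projector onto $\ker S^T$. By Lemma 1, $H=\Pi K^{-1}\Pi$ is positive semidefinite. Define
$$\theta=H^{1/2}Ke,\qquad u_\ell=H^{1/2}d_\ell ,$$
where $\ell$ ranges over all possible links. Then $\|\theta\|^2=e^TKe$ and $u_\ell^T\theta=d_\ell^Te=d_\ell^T\zeta$, so $\theta$ satisfies (9). Lemma 2(i), applied from time $t$, gives
$$\int_t^\infty\|\dot\omega\|\le\sqrt2\,C\|\theta(t)\|. \tag{13}$$
This proves (i).

The vectors $d_\ell$ of any link set connecting all rows and columns span $\ker S^T$. Their $u_\ell$ then span $U=H^{1/2}\ker S^T$, which contains $\theta$. By Lemma 2(ii), each epoch multiplies $\|\theta\|$ by at most $\rho$, and $\|\theta\|$ never increases.

A persistently connected schedule has infinitely many disjoint epochs, so $\theta\to0$. Hence all $d_\ell^T\zeta\to0$, and $\zeta(\infty)=Sc$ for some $c$. Conservation gives (12) for $c$, which proves (ii).

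For the prescribed initial state, write $c^\circ=\mathrm{col}(x^\circ,y^\circ)$. Then
$$E=\zeta^TK\zeta=\|\theta\|^2+c^{\circ T}Qc^\circ,\qquad c^{\circ T}Qc^\circ=(Ax^\circ-b)^TW^{-1}(Ax^\circ-b). \tag{14}$$
In particular $\|\theta(0)\|^2\le\|K\|\,\|\zeta(0)\|^2$, and (iii) follows from (13) and $\|K^{-1}\|\le1/\eta$.

Finally, apply the lower bound in (8) with $\bar x=x^L-x^\circ$. Together with (14) and $A^TW^{-1}(Ax^\circ-b)=0$, it gives $E\ge(Ax^L-b)^TW^{-1}(Ax^L-b)$. The other claims in (iv) follow from (14). ∎

## Appendix E. Proof of Theorem 2

Append $b_v$ to the state of agent $v$ as a constant coordinate. The protocol becomes homogeneous, with local states $\chi_v\in\mathbb R^{d+1}$.

Consider the links that make row $i$ a star centered at $i1$ and column $j$ a star centered at $1j$. Use the periodic schedule that has no links for one time unit and then activates each of these links alone for one time unit. It is persistently connected. Let $\Phi(A)$ be the transition matrix over one period. Let $Z(A)$ be the intersection of the kernels of the system matrices of all the phases, and put $k=\min_A\dim Z(A)$.

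Firstly, we find a matrix $A_0$ of rank $n-1$ with $\dim Z(A_0)=k$. Call the $2n-1$ agents in the first row or column *hubs*, and the other $(n-1)^2$ agents *leaves*. The hub states form a vector $\chi_H$ of dimension $h=(2n-1)(d+1)$. Since $n\ge2d+4$, we have $h<(n-1)^2$.

At most one link is active at a time, and no link joins two leaves. Hence $Z(A)$ is defined by equations
$$N_0\chi_H=0,\qquad N_v\chi_H+P_v\chi_v=0\quad\text{for each leaf } v .$$
Here $N_0$ depends only on the hubs' entries of $A$, while $N_v$ and $P_v$ depend only on those entries and $A_v$.

For a set $F$ of leaves, let $Z_F(A)$ be the solution space of the subsystem formed by the hubs and $F$. Then
$$\dim Z(A)\le\dim Z_F(A)+\sum_{v\notin F}\dim\ker P_v(A). \tag{15}$$
Equality holds if the leaves outside $F$ impose no further restriction on $\chi_H$.

Take $A^\circ$ with $\dim Z(A^\circ)=k$. Each leaf confines $\chi_H$ to a subspace of $\mathbb R^h$, and at most $h$ of these subspaces already give the full intersection. So equality holds in (15) at $A^\circ$ for some $F$ with $|F|\le h$.

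Choose a largest minor that is nonzero at $A^\circ$ for this subsystem, and one for each $P_v$ with $v\notin F$. An empty minor counts as $1$. Wherever all these minors are nonzero, (15) gives $\dim Z(A)\le k$, and hence $\dim Z(A)=k$. Each minor is a nonzero analytic function of $A$. Each is independent of at least one entry, because $F$ omits a leaf and there are at least two leaves.

For small $\varepsilon>0$, the matrix $\varepsilon(I-\mathbf 1\mathbf 1^T/n)$ is singular and all its cofactors are nonzero. Near it, for any chosen entry, the hypersurface $\det A=0$ is a graph over an open set of the other entries. Therefore the zero set of each minor is nowhere dense in this piece of the hypersurface. Choose $A_0$ in the piece outside these finitely many zero sets.

Secondly, suppose that every trajectory converges when $A=A_0$. Then the powers of $\Phi(A_0)$ converge. A fixed vector of $\Phi(A_0)$ generates a periodic convergent trajectory, which must be constant, so it lies in $Z(A_0)$. Thus $1$ is an eigenvalue of $\Phi(A_0)$ of algebraic multiplicity $k$, and all other eigenvalues lie in the open unit disc.

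For $A$ near $A_0$, the spectral projector $P(A)$ for the eigenvalues near $1$ is continuous and has rank $k$, and the remaining eigenvalues stay in the open unit disc. The range of $P(A)$ contains $Z(A)$, whose dimension is at least $k$, so the two spaces coincide. It follows that the powers of $\Phi(A)$ converge to $P(A)$.

The linear map from the $b_v$ to the limiting estimates is therefore bounded for $A$ near $A_0$. By (C), it returns $A^{-1}b$ for invertible $A$, which is unbounded near $A_0$. This contradiction proves (i).

Finally, append to $A_0$ a small row that gives full column rank, and keep all links to that row down. The first $n$ rows then reproduce the nonconvergent trajectory of (i). This proves (ii). ∎

## Appendix F. Proof of Theorem 3

Regard a packet $(w,w\pi)$ in flight as an extra copy with value $\pi$ and $1\times1$ matrix $w$. At most $B$ packets are in flight. With packets included, the rules conserve $Q$, with $W=2nI$, and they conserve $S^T\omega=\mathrm{col}(0,-b)$.

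**Step 1: the weights stay bounded.** Call $\mu_v-1$ the row *surplus* of an agent, and $\kappa_v-A_v^2$ the column surplus of a nonleader. Row surpluses are always positive, and a ready agent stays ready.

We use the following spreading argument. Fix a row or column with $N$ agents, and an interval of $2BN$ events. Mark one agent at the start, and mark any agent that receives a packet sent by a marked agent. While all marked agents are ready, Assumption 1 adds a marked agent every $2B$ events until all are marked.

A send halves a surplus and gives the other half to the packet. Suppose that the first agent has surplus $s>0$, or is the leader of the column, in which case put $s=1$. Then the surpluses of marked agents and the weights of their packets are at least $2^{-2BN}s$. This holds until an unready agent is marked or, in a column, until the leader is marked by another agent.

Start from a column leader. Unready agents never send, so they can absorb packets of weight at least $2^{-2Bm}$ only finitely often. Hence eventually all agents are ready and all column surpluses are at least $2^{-2Bm}$.

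In a row, the surpluses and packet weights add up to $n$. Some agent or packet thus carries at least $n/(n+B)$, and $B$ events later some agent has surplus at least $2^{-B}n/(n+B)$. Spreading from this agent bounds all row surpluses below.

In a column, let $M$ be the sum of the surpluses and packet weights, and put $T=B+2Bm$. By the same argument, within $T$ events the leader receives weight at least $2^{-T}M/(m+B)$. Meanwhile it sends weight at most $T$. Hence $M$ is bounded.

Each leader's $\kappa_v$ is the negative of the total of the other weights in its column. For a nonleader, $K_v$ is a positive semidefinite matrix plus the diagonal matrix of its two surpluses. Consequently, from some time on, $K$ is $\eta$-admissible for a fixed $\eta$, and $\|K\|$ and $\|S\|$ are bounded.

We work after this time, with $C$ denoting constants that do not depend on the event. Fix a solution $c^\circ$ of (12), and put $e=\zeta-Sc^\circ$ and $V=e^TKe$. Then $V\ge0$ by Lemma 1, and $V$ differs from $\zeta^TK\zeta$ by a constant, as in (14).

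**Step 2: each delivery dissipates.** A send changes no existing copy and gives the new packet the sender's value. It therefore leaves $V$ unchanged.

Suppose a packet $(w,w\pi)$ is delivered to copy $\sigma$ of agent $v$. Let $g$ be the corresponding unit vector and $\Delta=\pi-\zeta_\sigma$. The updated quantities are
$$K_v'=K_v+wgg^T,\qquad \zeta_v'=\zeta_v+w\Delta\,(K_v')^{-1}g .$$
Expanding $\zeta_v'^TK_v'\zeta_v'$ shows that $V$ decreases by
$$w\Delta^2(1-wR),\qquad R=g^T(K_v')^{-1}g .$$
For a leading copy, $R<0$ by Lemma 1. For any other copy, the Sherman–Morrison formula gives $1-wR=1/(1+wR_0)$, where $R_0=g^TK_v^{-1}g\in(0,1/\eta]$. In both cases $V$ decreases by at least $\Delta^2/C$, and $\|\zeta_v'-\zeta_v\|\le C|\Delta|$.

**Step 3: contraction.** Let $D=V(t)-V(t+2B)$. By Step 2, each delivery in this window has $|\Delta|\le C\sqrt D$, and each agent's copies vary by at most $C\sqrt D$ over the window.

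Every link offered in the first $B$ events carries a packet that is delivered within the window. The two copies at its ends therefore differed by at most $C\sqrt D$ at time $t$, and these links connect every row and column. Every packet in flight at time $t$ is also delivered within the window, so its value is within $C\sqrt D$ of its recipient's copy.

Hence $\mathrm{dist}(e(t),\mathrm{Image}\,S)\le C\sqrt D$. The upper bound in (8) gives $V(t)\le CD$, that is,
$$V(t+2B)\le(1-1/C)\,V(t).$$
So $V$ decays exponentially. Each event changes the agents' copies by at most $C\sqrt V$, so these converge exponentially. By the lower bound in (8), their limits agree along rows and columns and satisfy (12) with $W=2nI$. ∎
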